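# Pointwise Estimation of the Density of Regression Errors without Independence: Minimax Rates and Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the minimax exponent for estimating at a point the density $f$ of the regression error $\epsilon=Y-\mathbb E[Y\mid X]$, when $\epsilon$ may depend on $X$. The dimension $d$, the smoothness $\alpha$ of the regression function and the smoothness $\beta$ of $f$ are arbitrary, and the design density is unknown. The rate available with observed errors is never attained. For $\beta\ge2$ there are three regimes, among them a plateau at $n^{-\beta/(2\beta+3)}$, and for $\beta\le1/2$ there are infinitely many. If the conditional densities of $\epsilon$ are also $\beta$-smooth, the exponent is $\min\{\beta/(2\beta+1),\,\alpha\beta/(2\alpha+d),\,\alpha/d\}$. Without this last assumption, adaptation to $(\alpha,\beta)$ can cost a power of $n$. For $\alpha\ge d$ we characterize the families of exponents that a single estimator can attain.

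**Key words:** regression error, density estimation, minimax rate, dependent errors, adaptivity.

**Mathematics Subject Classification:** 62G07, 62G08, 62C20.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)\in[0,1]^d\times\mathbb R$, and write
$$Y_i=b(X_i)+\epsilon_i,\qquad b(x)=\mathbb E[Y\mid X=x].\tag{1}$$
This equation defines the errors, but it does not make them independent of the covariates. We ask how accurately their density $f$ can be estimated at a point $x_0$, when $b$ has smoothness $\alpha$ and $f$ has smoothness $\beta$.

The density $f$ is what a histogram of residuals is meant to display, and it determines the marginal coverage of prediction intervals centered at $b(X)$. It is often examined in order to validate a model, at a stage where independence cannot be taken for granted. There are two natural benchmarks for the root mean square error: the *oracle rate* $n^{-\beta/(2\beta+1)}$, available if the errors are observed, and the regression rate $r_n=n^{-\alpha/(2\alpha+d)}$.

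For independent errors with a Lipschitz density and $d=1$, Plancade [11] applies pointwise model selection to residuals. Her adaptive bound has order $(n/\log n)^{-\beta/(2\beta+1)}+r_n$, and she suggests that its second term may be avoidable. Other upper bounds are due to Samb [14] and, for the $L^1$-risk, to Györfi and Walk [7]. Efromovich [4, 5] matches the oracle in integrated risk under differentiability assumptions on the regression function and the design density and regularity conditions on the errors; [5] allows dependence. Devroye *et al.* [3] show that kernel estimators based on residuals can be inconsistent without independence, and Györfi and Walk [6] prove consistency when the errors have conditional densities. To our knowledge, no minimax lower bound for this problem beyond the oracle rate has been published. Such bounds are known for the estimation of a constant error variance (Shen *et al.* [15], Aronow and Lopatto [1]).

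We prove three results. The first keeps the smoothness assumptions on $b$ and $f$ and removes independence. It gives the minimax exponent for all $(\alpha,\beta,d)$, and this exponent is always smaller than the oracle one. The second gives the exponent when the conditional densities of the errors are smooth. In that class the term $r_n$ is unavoidable, up to a logarithm, for $\beta=1$, and it can be reduced by a power of $n$ for every $\beta>1$. The third concerns adaptation. Its usual price at a point is a logarithm, but in the first class the price can be polynomial.

Our estimator corrects a residual-based kernel estimator by multilinear terms, truncated along a hyperbolic set of resolutions. Such corrections come from the estimation of integral functionals (Kerkyacharian and Picard [8], Robins *et al.* [12]). The lower bounds use mixtures over many cells (Birgé and Massart [2], Robins *et al.* [13]) and priors with matching moments (Lepski *et al.* [10]). Moment matching under a rough design is used in [1]. The main new mechanism is that narrow peaks of the conditional densities can cancel in the marginal density. This makes $f(x_0)$ sensitive to every moment of $b$ over a small set of covariates.

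Section 2 fixes the notation. Section 3 describes the estimator and states the minimax results, and Section 4 deals with adaptation. The upper bounds are proved in Section 5, the lower bounds in Section 6, and the results on adaptation in Section 7. Section 8 contains the remaining proofs.

## 2. DEFINITIONS AND NOTATION

### 2.1. Notation

The letters $c$ and $C$ denote positive constants which depend neither on $n$ nor on the law within the class under study. All statements are for $n$ large enough. We set
$$u=d/\alpha,\qquad r_n=n^{-1/(2+u)}.$$
The law of $X$ is $P_X$. For a class $\mathcal P$ of laws of $(X,Y)$, the minimax risk is
$$R_n(\mathcal P)=\inf_{\widehat f}\ \sup_{P\in\mathcal P}\big(\mathbb E_P[(\widehat f-f(x_0))^2]\big)^{1/2}.$$
For $\mathbf l=(l_1,\dots,l_j)\in\mathbb Z^j$, we put $|\mathbf l|=\sum_i l_i$ and $s(\mathbf l)=\max\mathbf l-|\mathbf l|/j$. For $S\subset\{1,\dots,j\}$, we put $\mathbf l_S=(l_i)_{i\in S}$.

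### 2.2. Spaces of Functions

For $t>0$, let $\underline t$ be the largest integer strictly smaller than $t$. A function on $\mathbb R$ or $[0,1]^d$ belongs to $\mathcal H(t,L)$ if its derivatives of orders $0,\dots,\underline t$ are bounded by $L$, and those of order $\underline t$ are Hölder with exponent $t-\underline t$ and constant $L$. We shall use the following elementary fact. For $0<w\le1$,
$$\|g^{(m)}\|_\infty\le a\,w^{t-m}\ \text{ for all derivatives of order } m\le\underline t+1\quad\Longrightarrow\quad g\in\mathcal H(t,Ca).\tag{2}$$

Throughout the paper the following assumption holds, with fixed $0<m_0<1<m_1$.

$\mathbf{H_{reg}}(\alpha)$: $X$ has a density $f_X$ on $[0,1]^d$ with $m_0\le f_X\le m_1$. Moreover, $b\in\mathcal H(\alpha,L)$ and $\mathbb E[\epsilon^2\mid X]\le\sigma^2$.

### 2.3. Collection of Models

The dyadic partition of level $l$ divides $[0,1]^d$ into $k_l=2^{ld}$ cubes. Let $l_n$ be the largest $l$ with $k_l\le n/\log^2n$. Given a block of observations, $\widehat b_l$ denotes the least squares fit of a polynomial of degree at most $\underline\alpha$ on each cube of level $l$. We set it to zero on cubes where the fit is not unique.

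**Proposition 2.1.** *Consider a block of $N\asymp n$ observations. Outside an event of probability at most $C/n$, determined by the covariates of the block, we have for every $l\le l_n$ and every cube $Q$ of level $l$*
$$\|\mathbb E_X\widehat b_l-b\|_\infty\le C2^{-\alpha l},\qquad \mathbb E_X\Big[\sup_Q(\widehat b_l-\mathbb E_X\widehat b_l)^2\Big]\le C\frac{k_l}{n},$$
*where $\mathbb E_X$ is the expectation given the covariates.*

The proof is in Section 8.

## 3. ERROR DENSITY ESTIMATION

### 3.1. Framework and Assumptions

We study two classes of laws satisfying $H_{\rm reg}(\alpha)$.

- The *marginal class* $\mathcal M=\mathcal M(\alpha,\beta)$: the error has a density $f\in\mathcal H(\beta,L)$.
- The *conditional class* $\mathcal C=\mathcal C(\alpha,\beta)$: for every $x$, the error has a conditional density $f(\cdot\mid x)\in\mathcal H(\beta,L)$.

Averaging over $x$ shows that $\mathcal C\subset\mathcal M$. For independent errors the two conditions coincide. In all lower bounds, $L$ and $\sigma$ are assumed larger than constants which depend only on $x_0$ and on the values of $\beta$ involved.

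For $j\ge1$, let $\Gamma_j=\min(\Gamma_j',\Gamma_j'')$, where
$$\Gamma_j'=(2+u)\Big(1+\frac\beta j\Big),\qquad \Gamma_j''=2+\frac{2\beta+1}{j}+u\Big(1-\frac1j\Big)\Big(1+\frac\beta j\Big).$$
Note that $\Gamma_1\ge2\beta+2$, that $\Gamma_j\to2+u$ as $j\to\infty$, and that
$$j(\Gamma_j'-\Gamma_j'')=u(1+\beta/j)-1.\tag{3}$$
The rates will be expressed through
$$\Gamma_{\mathcal M}=\max\Big\{(\beta+1)u,\ \sup_{j\ge1}\Gamma_j\Big\},\qquad \Gamma_{\mathcal C}=\max\{2\beta+1,\ 2+u,\ \beta u\}.$$

### 3.2. Construction of the Estimator

Fix $\Gamma>2+u$ and a small $\eta\in(0,\alpha)$. Set
$$w=n^{-1/\Gamma},\qquad \kappa=\frac12\Big(\frac1{2+u}-\frac1\Gamma\Big),$$
so that $wn^{-\kappa}=r_nn^{\kappa}$. Let $l_0$ be the smallest integer with $2^{-\alpha l_0}\le wn^{-\kappa}$, and let $J\ge2/\kappa$ be an odd integer. We split the sample into $J$ pilot blocks, $J$ correction blocks and one evaluation block, each of size $N=\lfloor n/(2J+1)\rfloor$.

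**Step 1.** Let $\widetilde b$ be the pointwise median of the estimators $\widehat b_{l_0}$ computed from the pilot blocks. Put $\Delta=b-\widetilde b$. The residuals of the evaluation block, indexed by $t=1,\dots,N$, are $\widetilde\epsilon_t=Y_t-\widetilde b(X_t)=\epsilon_t+\Delta(X_t)$.

**Step 2.** From the $i$th correction block we compute the estimators $\widehat b^{(i)}_l$ and the increments
$$D^{(i)}_{l_0}=\widehat b^{(i)}_{l_0}-\widetilde b,\qquad D^{(i)}_l=\widehat b^{(i)}_l-\widehat b^{(i)}_{l-1}\quad(l_0<l\le l_n).$$
Their sum over $l$ estimates $\Delta$, so products over distinct blocks estimate the powers of $\Delta$.

**Step 3.** Let $v\in[w,1]$. We say that a $C^\infty$ function $G$ *has scale $v$* if it vanishes outside $[x_0-2v,x_0+2v]$ and $\|G^{(j)}\|_\infty\le Cv^{-j-1}$ for $j\le J+1$. We estimate $\mathbb E[G(\epsilon)]$ by expanding $G(\widetilde\epsilon-\Delta)$ in powers of $\Delta$. For a tolerance $\tau\in(0,1]$, define
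$$z(\mathbf l)=\prod_{i=1}^j\frac{2^{-\alpha l_i}}{v},\qquad \mathcal L_j=\Big\{\mathbf l\in\{l_0,\dots,l_n\}^j:\ z(\mathbf l)\ge\tau\,2^{-\eta s(\mathbf l)}\Big\},\tag{4}$$
and
$$\widehat T(G,v,\tau)=\frac1N\sum_{t=1}^NG(\widetilde\epsilon_t)+\sum_{j=1}^J\frac{(-1)^j}{j!}\sum_{\mathbf l\in\mathcal L_j}T_{\mathbf l},\qquad T_{\mathbf l}=\frac1N\sum_{t=1}^NG^{(j)}(\widetilde\epsilon_t)\prod_{i=1}^jD^{(i)}_{l_i}(X_t).$$
The factor $2^{-\eta s(\mathbf l)}$ in (4) serves to avoid logarithmic losses.

**Step 4.** Let $K$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\underline\beta$. Put $K_v(y)=v^{-1}K((y-x_0)/v)$. For the marginal class we use
$$\widehat f_{\mathcal M}=\widehat T(K_w,w,w^\beta).$$
For the conditional class, let $v_m=2^mw$ for $0\le m\le\bar m$, where $v_{\bar m}\in(1/2,1]$. Let $G_m=K_{v_m}-K_{2v_m}$ for $m<\bar m$ and $G_{\bar m}=K_{v_{\bar m}}$, so that $\sum_mG_m=K_w$. We use
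$$\widehat f_{\mathcal C}=\sum_{m=0}^{\bar m}\widehat T\big(G_m,v_m,(w/v_m)^\beta n^{-\eta}\big).$$
Both estimators are finally projected onto $[0,L]$.

### 3.3. Results

**Theorem 3.1.** *For all $\alpha,\beta>0$ and $d\ge1$,*
$$R_n(\mathcal M)=n^{-\beta/\Gamma_{\mathcal M}+o(1)}.$$
*If $\Gamma_{\mathcal M}>\max\{2+u,(\beta+1)u\}$, then $R_n(\mathcal M)\asymp n^{-\beta/\Gamma_{\mathcal M}}$.*

**Comment 1.** Since $\Gamma_{\mathcal M}\ge2\beta+2$, the oracle rate is out of reach however smooth $b$ is. The following special cases are checked in Section 8.

(1) If $\alpha\ge d$, the sequence $(\Gamma_j)$ is strictly decreasing, and $R_n(\mathcal M)\asymp n^{-\rho(\alpha,\beta)}$ with
$$\rho(\alpha,\beta)=\frac{\beta}{\Gamma_1}=\max\Big\{\frac{\beta}{2\beta+3},\ \frac{\alpha\beta}{(2\alpha+d)(\beta+1)}\Big\}.\tag{5}$$

(2) If $\beta\ge2$, the exponent increases with $\alpha$, stays constant over an interval, and then increases again:
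$$\frac{\beta}{\Gamma_{\mathcal M}}=\begin{cases}\dfrac{\alpha\beta}{d(\beta+1)}&\text{if }\ \dfrac\alpha d\le\dfrac{\beta+1}{2\beta+3},\\[3mm] \dfrac{\beta}{2\beta+3}&\text{if }\ \dfrac{\beta+1}{2\beta+3}\le\dfrac\alpha d\le\beta+1,\\[3mm] \dfrac{\alpha\beta}{(2\alpha+d)(\beta+1)}&\text{if }\ \dfrac\alpha d\ge\beta+1.\end{cases}$$

(3) If $\beta\le1/2$, then for every $j\ge1$ there is an open interval of values of $\alpha$ on which $R_n(\mathcal M)\asymp n^{-\beta/\Gamma_j''}$. The rate therefore has infinitely many elbows.

**Theorem 3.2.** *For all $\alpha,\beta>0$ and $d\ge1$,*
$$R_n(\mathcal C)=n^{-\beta/\Gamma_{\mathcal C}+o(1)},\qquad \frac\beta{\Gamma_{\mathcal C}}=\min\Big\{\frac\beta{2\beta+1},\ \frac{\alpha\beta}{2\alpha+d},\ \frac\alpha d\Big\}.$$
*If $2\beta+1>\max\{2+u,\beta u\}$, then $R_n(\mathcal C)\asymp n^{-\beta/(2\beta+1)}$.*

Both theorems follow from the next two propositions, letting $\Gamma$ decrease to its infimum and $j$ tend to infinity where necessary. Under the last condition of Theorem 3.1, $\sup_j\Gamma_j$ is attained, because $\Gamma_j\to2+u$.

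**Proposition 3.1.** *Let $\eta$ be small enough, depending on $(\alpha,\beta,d,\Gamma)$.*

(1) *If $\Gamma\ge\Gamma_{\mathcal M}$ and $\Gamma>\max\{2+u,(\beta+1)u\}$, then $\sup_{\mathcal M}\mathbb E[(\widehat f_{\mathcal M}-f(x_0))^2]\le Cn^{-2\beta/\Gamma}$.*

(2) *If $\Gamma\ge2\beta+1$ and $\Gamma>\max\{2+u,\beta u\}$, then $\sup_{\mathcal C}\mathbb E[(\widehat f_{\mathcal C}-f(x_0))^2]\le Cn^{-2\beta/\Gamma}$.*

**Proposition 3.2.** *The following bounds hold, with constants that may depend on $j$.*

(1) *For every $j\ge1$, $R_n(\mathcal M)\ge c\,n^{-\beta/\Gamma_j}$.*

(2) *For every $j\ge3$, with $\delta_n=n^{-j/((j-1)u)}$, we have $R_n(\mathcal M)\ge c\,\delta_n^{\beta/(\beta+1)}$ and $R_n(\mathcal C)\ge c\,\delta_n$.*

(3) $R_n(\mathcal C)\ge c\,(r_n/\log n)^\beta$.

(4) $R_n(\mathcal C)\ge c\,n^{-\beta/(2\beta+1)}$.

**Remark 1.** When the strict inequalities in Theorems 3.1 and 3.2 fail, we identify the exponent but not the factor $n^{o(1)}$.

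### 3.4. Comparison with Earlier Results

The class $\mathcal C$ contains the homoscedastic model. For $\beta>1/2$, Theorem 3.2 gives the oracle rate as soon as
$$\frac\alpha d>\max\Big\{\frac1{2\beta-1},\ \frac\beta{2\beta+1}\Big\},$$
and shows that this threshold cannot be lowered on $\mathcal C$. For $d=1$ and $\beta=2$ the condition is $\alpha>2/5$, whereas Corollary 4.1 of [11], which concerns an adaptive estimator, requires $\alpha\ge2$. In contrast with [4, 5], neither $b$ nor $f_X$ has to be differentiable.

For $\beta=1$, the bound of [11] coincides up to logarithms with the lower bounds (3) and (4) of Proposition 3.2. Any polynomial improvement of it must therefore use more about the errors than the smoothness of their conditional densities. Our lower bounds (1)–(3) rely on dependent errors, and we make no claim about their validity under independence.

## 4. ADAPTATION

The estimator $\widehat f_{\mathcal M}$ depends on $\alpha$ and $\beta$. The next result shows that this cannot be avoided.

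**Proposition 4.1.** *Let $d\le\alpha\le\alpha'$ and $\beta\le\beta'$. Then*
$$R_n\big(\mathcal M(\alpha,\beta')\cup\mathcal M(\alpha',\beta)\big)\ge c\,n^{-\rho(\alpha,\beta)}.$$

Thus, knowing that one of the functions $b$ and $f$ is smoother does not improve the rate, unless we know which one. For example, take $d=1$. The minimax rates on $\mathcal M(1,2)$ and $\mathcal M(4,1)$ are $n^{-2/7}$ and $n^{-2/9}$, but every estimator has maximal risk at least $cn^{-1/5}$ on one of these two classes.

There is no other obstruction to adaptation.

**Theorem 4.1.** *Consider finitely many pairs $(\alpha_i,\beta_i)$ with $\alpha_i\ge d$, and numbers $e_i>0$. The following statements are equivalent.*

(a) *Some estimator has maximal root mean square error at most $n^{-e_i+o(1)}$ on $\mathcal M(\alpha_i,\beta_i)$ for every $i$.*

(b) *For all $i$ and $i'$, equal or not, $\min(e_i,e_{i'})\le\rho\big(\min(\alpha_i,\alpha_{i'}),\min(\beta_i,\beta_{i'})\big)$.*

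(c) *Some estimator has maximal root mean square error at most $C(n/\log n)^{-e_i}$ on $\mathcal M(\alpha_i,\beta_i)$ for every $i$.*

## 5. PROOF OF PROPOSITION 3.1

Let $\mathcal F$ be the $\sigma$-field generated by the pilot blocks and by the covariates of the correction blocks. We write $\mathbb E_1$ and $\mathrm{Var}_1$ for the expectation and variance given $\mathcal F$. The proof rests on three claims, which hold on $\mathcal M$ and hence on $\mathcal C$.

### 5.1. Bias and Variance of $\widehat T$

**Claim 1.** *There is an event $\Omega\in\mathcal F$ with $P[\Omega^c]\le C/n$, on which the bounds of Proposition 2.1 hold for all correction blocks and $\|\Delta\|_\infty\le C2^{-\alpha l_0}$.*

*Proof.* Apply Proposition 2.1 to every pilot and correction block, and condition on the covariates. We have $k_{l_0}/n\le Cr_n^2$. So, on a given cube of level $l_0$, a given pilot estimator deviates from its mean by more than $r_nn^\kappa$ with probability at most $Cn^{-2\kappa}$. The probability that on some cube this happens for more than half of the pilot blocks is at most $Cn\cdot n^{-\kappa J}\le C/n$. Otherwise the median is everywhere within $C2^{-\alpha l_0}+r_nn^\kappa\le C2^{-\alpha l_0}$ of $b$. □

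Because of the projection onto $[0,L]$, the event $\Omega^c$ contributes at most $C/n\le Cw^{2\beta}$ to the squared risk. From now on we work on $\Omega$ and ignore the projection.

Let $G$ have scale $v$. For a new observation $(X,Y)$ with residual $\widetilde\epsilon$, set $A_j(x)=\mathbb E_1[G^{(j)}(\widetilde\epsilon)\mid X=x]$. Since $\|\Delta\|_\infty\le v$, the variable $G^{(j)}(\widetilde\epsilon)$ vanishes unless $|\epsilon-x_0|\le3v$, an event of probability at most $6Lv$. Hence
$$\int|A_j|\,dP_X\le Cv^{-j},\qquad \int A_j^2\,dP_X\le\mathbb E_1[G^{(j)}(\widetilde\epsilon)^2]\le Cv^{-2j-1}.\tag{6}$$

We record two facts about multi-indices. First, if $s(\mathbf l)<p+1$, every coordinate of $\mathbf l$ is within $j(p+1)$ of $|\mathbf l|/j$. So for all integers $m$ and $p\ge0$,
$$\#\{\mathbf l\in\mathbb Z^j:\ |\mathbf l|=m,\ p\le s(\mathbf l)<p+1\}\le C(p+1)^j.\tag{7}$$
Second, let $\mathbf l\in\{l_0,\dots,l_n+1\}^j$ satisfy the inequality in (4). Each factor of $z(\mathbf l)$ is at most one and $2^{s(\mathbf l)}\le n$, so
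$$\tau n^{-\eta}\le z(\mathbf l_S)\le1\qquad\text{for every nonempty }S.\tag{8}$$

**Claim 2.** *If $(v\tau n^{-\eta})^{-u}\le n/\log^2n$, then*
$$\big|\mathbb E_1\widehat T(G,v,\tau)-\mathbb E[G(\epsilon)]\big|\le Cn^{-2}+C\tau\max_{1\le j\le J}v^j\int|A_j|\,dP_X.$$

*Proof.* Expand $G(\widetilde\epsilon-\Delta(X))$ to order $J$. The remainder is bounded by $C\|\Delta\|_\infty^{J+1}v^{-J-2}\mathbf 1_{\{|\epsilon-x_0|\le3v\}}$, whose expectation is at most $Cn^{-\kappa(J+1)}\le Cn^{-2}$. Therefore
$$\mathbb E[G(\epsilon)]=\sum_{j=0}^J\frac{(-1)^j}{j!}\int A_j\Delta^j\,dP_X+O(n^{-2}).$$
Put $\mu^{(i)}_l=\mathbb E_1D^{(i)}_l$ for $l_0\le l\le l_n$, and $\mu^{(i)}_{l_n+1}=b-\mathbb E_1\widehat b^{(i)}_{l_n}$. Then $\sum_l\mu_l^{(i)}=\Delta$ and $\|\mu^{(i)}_l\|_\infty\le C2^{-\alpha l}$. By independence of the blocks, $\mathbb E_1T_{\mathbf l}=\int A_j\prod_i\mu^{(i)}_{l_i}\,dP_X$.

An index with a coordinate equal to $l_n+1$ cannot satisfy the inequality in (4). Otherwise (8), applied to that coordinate, would give $k_{l_n+1}\le(v\tau n^{-\eta})^{-u}\le n/\log^2n$. Expanding $\Delta^j=\prod_i\sum_l\mu_l^{(i)}$, we thus get
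$$\Big|\Delta^j-\sum_{\mathbf l\in\mathcal L_j}\prod_{i=1}^j\mu^{(i)}_{l_i}\Big|\le Cv^j\sum_{\mathbf l:\ z(\mathbf l)<\tau2^{-\eta s(\mathbf l)}}z(\mathbf l)\le Cv^j\tau\sum_{p\ge0}(p+1)^j2^{-\eta p}\le Cv^j\tau.$$
The second inequality uses (7) and the fact that $z(\mathbf l)$ is geometric in $|\mathbf l|$. □

For the variance, set
$$\Lambda=\frac1{nv^{2+u}},\qquad H_j(l)=v^{2j}\sum_{Q\text{ of level }l-1}\Big(\int_Q|A_j|\,dP_X\Big)^2.$$
For a multi-index $\mathbf m$ of length $q\ge1$, the definitions give
$$\prod_{i=1}^q\frac{k_{m_i}}{nv^2}=\Lambda^qz(\mathbf m)^{-u},\qquad k_{\max\mathbf m}=2^{ds(\mathbf m)}\,v^{-u}z(\mathbf m)^{-u/q}.\tag{9}$$

**Claim 3.** *For $1\le j\le J$ and $\mathbf l\in\mathcal L_j$,*
$$\mathrm{Var}_1(T_{\mathbf l})\le C\frac{n^{-2\kappa}}{nv}+C\sum_{\emptyset\ne S\subset\{1,\dots,j\}}n^{-2\kappa(j-|S|)}\,\Lambda^{|S|}z(\mathbf l_S)^{-u}\Big(\frac1{nv}+H_j(\max\mathbf l_S)\Big).\tag{10}$$
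*If $\mathcal L_1\ne\emptyset$, the whole sum $\sum_{l\in\mathcal L_1}T_l$ satisfies the bound (10) associated with the single index $\ell=\max\mathcal L_1$.*

*Proof.* We have $|\mu_l^{(i)}|\le Cvn^{-\kappa}$. The conditional covariance $c_i(x,x')$ of $D^{(i)}_{l_i}(x)$ and $D^{(i)}_{l_i}(x')$ is bounded by $Ck_{l_i}/n$. It vanishes unless $x$ and $x'$ lie in the same cube of level $l_i-1$.

Let $\Pi=\prod_iD^{(i)}_{l_i}$. Conditioning on the correction blocks gives
$$\mathrm{Var}_1(T_{\mathbf l})\le\frac1N\,\mathbb E_1[G^{(j)}(\widetilde\epsilon)^2]\,\sup_x\mathbb E_1[\Pi(x)^2]+\mathrm{Var}_1\Big(\int A_j\Pi\,dP_X\Big).$$
By (6), the first term is at most $C(nv)^{-1}\prod_i\big(n^{-2\kappa}+k_{l_i}/(nv^2)\big)$. Expanding this product and using (9) gives the terms of (10) that contain $1/(nv)$.

For the second term, independence of the blocks yields
$$\mathrm{Cov}_1(\Pi(x),\Pi(x'))=\sum_{S\ne\emptyset}\ \prod_{i\in S}c_i(x,x')\prod_{i\notin S}\mu^{(i)}_{l_i}(x)\mu^{(i)}_{l_i}(x').$$
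The summand indexed by $S$ is bounded by $Cv^{2j}n^{-2\kappa(j-|S|)}\Lambda^{|S|}z(\mathbf l_S)^{-u}$. It vanishes unless $x$ and $x'$ share a cube of level $\max\mathbf l_S-1$. Integration against $|A_j(x)A_j(x')|$ gives the remaining terms of (10).

Finally, $\sum_{l\in\mathcal L_1}D_l^{(1)}=\widehat b^{(1)}_\ell-\widetilde b$. This function satisfies the mean and covariance bounds that we have just used for $D^{(1)}_\ell$. □

We call a variance term *negligible* if it is $O(w^{2\beta}n^{-c})$ for some $c>0$, once $\eta$ is small enough. Each estimator involves $O(\log^{J+1}n)$ terms, so the negligible ones contribute $o(w^\beta)$ to its standard deviation. We also recall the usual bound $|\mathbb E[K_w(\epsilon)]-f(x_0)|\le Cw^\beta$.

### 5.2. The Marginal Class

Here $v=w$ and $\tau=w^\beta$. The condition of Claim 2 holds for small $\eta$, because $\Gamma>(\beta+1)u$. By (6), the bias is $O(w^\beta)$.

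The variance of the uncorrected average and the first term of (10) are at most $C/(nw)\le Cw^{2\beta+1}$, which is negligible. By (6) and the Cauchy–Schwarz inequality,
$$\frac1{nw}+H_j(l)\le C\min\Big\{1,\frac1{wk_l}\Big\}\qquad(l_0\le l\le l_n).$$
Hence the summand indexed by $S$ in (10) is at most $Cn^{-2\kappa(j-|S|)}W(\mathbf l_S)$, where
$$W(\mathbf m)=\Lambda^qz(\mathbf m)^{-u}\min\{1,1/(wk_{\max\mathbf m})\}$$
for $\mathbf m$ of length $q$. Put $y=z(\mathbf m)/w^\beta$. From $\Lambda=w^{\Gamma-2-u}$, (3) and (9), we obtain
$$W(\mathbf m)=w^{2\beta}\min\Big\{w^{q(\Gamma-\Gamma'_q)}\,y^{-u},\ \ w^{q(\Gamma-\Gamma''_q)}\,y^{-u(1-1/q)}\,2^{-ds(\mathbf m)}\Big\}.\tag{11}$$

Since $\Gamma\ge\min(\Gamma'_q,\Gamma''_q)$, (8) gives $W(\mathbf l_S)\le w^{2\beta}n^{\eta u}$. All summands with $|S|<j$ are therefore negligible. For $S=\{1,\dots,j\}$ there are three cases.

- If $j=1$, we use the last part of Claim 3. There is a single term, with $y\ge1$, and it is at most $Cw^{2\beta}$.
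- If $j\ge2$ and $\Gamma\ge\Gamma_j''$, we use the second bound in (11). On $\mathcal L_j$ we have $y\ge2^{-\eta s(\mathbf l)}$, and $y$ is geometric in $|\mathbf l|$. By (7) and $\eta u<d$,
$$\sum_{\mathbf l\in\mathcal L_j}W(\mathbf l)^{1/2}\le Cw^\beta\sum_{p\ge0}(p+1)^j\,2^{(\eta u-d)p/2}\le Cw^\beta.$$
- If $j\ge2$ and $\Gamma<\Gamma''_j$, then $\Gamma'_j<\Gamma''_j$, so $u<1$ by (3). The sequence $(\Gamma_j)$ is then strictly decreasing (Section 8.2), and $\Gamma'_j=\Gamma_j<\Gamma_1\le\Gamma$. The first bound in (11) is negligible.

The standard deviation is thus $O(w^\beta)$, which proves part (1). □

### 5.3. The Conditional Class

Consider $G=G_m$, $v=v_m$ and $\tau=(w/v)^\beta n^{-\eta}$. We have $A_j(x)=\int G^{(j)}(y+\Delta(x))f(y\mid x)\,dy$. If $m<\bar m$, then $G^{(j)}$ is orthogonal to all polynomials of degree at most $\underline\beta$. A Taylor expansion of $f(\cdot\mid x)$ then gives
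$$\|A_j\|_\infty\le Cv^{\beta-j},\qquad H_j(l)\le Cv^{2\beta}/k_l.\tag{12}$$
For $m=\bar m$ these bounds are immediate, since $v>1/2$.

We have $v\tau\ge w^{\max(\beta,1)}n^{-\eta}$ and $\Gamma>u\max(\beta,1)$, so Claim 2 applies for small $\eta$. Each scale contributes a bias $O(w^\beta n^{-\eta})$, and the total bias is $O(w^\beta)$.

The uncorrected averages add up to $N^{-1}\sum_tK_w(\widetilde\epsilon_t)$, whose variance is at most $C/(nw)\le Cw^{2\beta}$. It remains to show that every term of (10) is negligible. This is clear for the first one.

The quantity $\Lambda(v/w)^{\beta u}$ is a power function of $v$, so on $[w,1]$ it is at most $\max(w^{\Gamma-2-u},w^{\Gamma-\beta u})$. By (8), for small $\eta$,
$$\Lambda\le\Lambda z(\mathbf l_S)^{-u}\le n^{-c}.$$
The terms of (10) containing $1/(nv)$ are therefore negligible. For the others, put $q=|S|$. By (9) and (12),
$$\Lambda^qz(\mathbf l_S)^{-u}H_j(\max\mathbf l_S)\le C\frac{v^{2\beta-2}}{n}\,\Lambda^{q-1}z(\mathbf l_S)^{-u(1-1/q)}\le C\frac{v^{2\beta-2}}n\le Cw^{2\beta}\max(w^{\Gamma-2},w^{\Gamma-2\beta}).$$
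This is negligible too, which proves part (2). □

## 6. PROOF OF PROPOSITION 3.2

### 6.1. A Bound for Mixtures

Let $U_1,\dots,U_M$ be disjoint subsets of $[0,1]^d$, called *groups*, and let $\Theta$ be a finite set. Consider laws of $(X,Y)$ indexed by $(\theta_1,\dots,\theta_M)\in\Theta^M$, with three properties:

- each group has probability $\omega$ under every law;
- the restriction of the law to $\{X\notin\bigcup_gU_g\}$ is fixed;
- given $X\in U_g$, the pair $(X,Y)$ has a density $p_{g,\theta_g}$.

For a prior $\nu_i$ on $\Theta$, $i=0,1$, let $\mathbb P_i$ be the law of the sample when the $\theta_g$ are drawn independently from $\nu_i$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 6.1.** *Let $\theta^*\in\Theta$ with $\nu_0(\theta^*)>0$. Suppose that, for every $g$,*

(a) *$\int p_{g,\theta}^{\otimes q}\,d\nu_0(\theta)=\int p_{g,\theta}^{\otimes q}\,d\nu_1(\theta)$ for all $q<j$;*

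(b) *$\int(p_{g,\theta}-p_{g,\theta^*})^2/p_{g,\theta^*}\le\lambda$ for all $\theta\in\Theta$.*

*Then*
$$H^2(\mathbb P_0,\mathbb P_1)\le\frac{4M}{\nu_0(\theta^*)}\sum_{q\ge j}\frac{(n\omega\lambda)^q}{q!}.$$

*Proof.* Condition on the group, if any, in which each observation falls. This information has the same law under $\mathbb P_0$ and $\mathbb P_1$. Both conditional laws are products over the groups, and $H^2$ is subadditive over products.

Consider a group $g$ containing $m$ observations $Z_1,\dots,Z_m$, and put $h_\theta=p_{g,\theta}/p_{g,\theta^*}-1$. With respect to $p_{g,\theta^*}^{\otimes m}$, the difference between the two mixtures has density
$$\sum_{A\subset\{1,\dots,m\}}\int\prod_{t\in A}h_\theta(Z_t)\,d(\nu_0-\nu_1)(\theta).$$
These terms are orthogonal. They vanish for $|A|<j$ by (a), and have norm at most $2\lambda^{|A|/2}$ by (b). Moreover, the first mixture has density at least $\nu_0(\theta^*)$. So the squared Hellinger distance for this group is at most $4\nu_0(\theta^*)^{-1}\sum_{q\ge j}\binom mq\lambda^q$. Finally, $m$ is binomial with parameters $(n,\omega)$, so $\mathbb E\binom mq\le(n\omega)^q/q!$. □

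We use the lemma through the standard reduction to testing. Suppose that $H^2(\mathbb P_0,\mathbb P_1)\le1/16$, so that the two error probabilities of any test add up to at least $3/4$. Suppose also that under each prior $f(x_0)$ lies in a given set with probability at least $7/8$, and that the two sets are at distance $A$. Then any estimator errs by at least $A/2$ with probability at least $1/4$ under one of the mixtures. Hence $R_n\ge A/4$.

### 6.2. A Common Construction

Fix an even, compactly supported $C^\infty$ density $p_0$ which equals a constant $c_0>0$ on $[x_0-4,x_0+4]$. Fix a $C^\infty$ function $h$ supported in $[x_0+3,x_0+4]$, with $\int h=0$ and $\int yh(y)\,dy=1$. In every construction, $Y$ has the conditional density
$$p(y\mid x)=p_0(y)+b(x)h(y)+\gamma(y,x).\tag{13}$$
Here $\|b\|_\infty\le\delta$ with $\delta\to0$. The function $\gamma(\cdot,x)$ is supported in $[x_0-2,x_0+2]$, is bounded below by $-c_0/2$, and satisfies $\int\gamma\,dy=\int y\gamma\,dy=0$. Then (13) is a density with mean $b(x)$ and bounded support, and
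$$f(y\mid x)=\big[p_0(y+b(x))+b(x)h(y+b(x))\big]+\gamma(y+b(x),x).\tag{14}$$
The bracket equals $c_0$ at $y=x_0$, and it belongs to $\mathcal H(\beta,L/2)$ by our assumption on $L$. Only the last term has to be examined. It will carry a small constant factor $a>0$, which ensures the lower bound on $\gamma$ and the Hölder constraints.

The groups are made of disjoint cubes of volume $V=C_1\delta^u$. The *core* of a cube is the concentric cube with half its side. On each cube, $b$ is a multiple of a rescaled copy of a fixed $C^\infty$ function with values in $[0,1]$, supported inside the cube and equal to one on the core. We call the multiplier the *height* of the cube. Outside the cubes, $b=0$. By (2), if $C_1$ is large enough, then $b\in\mathcal H(\alpha,L)$ whenever all heights lie in $[-\delta,\delta]$.

Unless stated otherwise, $f_X=1$ and $\gamma=0$. If only the heights depend on $\theta$, condition (b) of Lemma 6.1 holds with $\lambda=C\delta^2$, because $p\ge c_0/2$ on the support of $h$.

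### 6.3. Proof of Part (1)

Let $w=c_1n^{-1/\Gamma_j}$ with $c_1$ small, and let $\delta=w^{1+\beta/j}$. Take $M=\lceil2^dw/V\rceil$ groups of $j$ cubes each. Their total volume tends to zero, so they fit in $\{x:x_1<1/2\}$. The $i$th cube of group $g$ has height $\delta\cos(\theta_g+2\pi i/j)$. Modulo $2\pi$, let $\nu_0$ be uniform on the multiples of $2\pi/j$, and let $\nu_1$ be its translate by $\pi/j$.

Let $\Psi$ be a $C^\infty$ density supported in $[-1,1]$, with mean zero and proportional to $e^y$ near $0$. In each core, choose a set of measure $w/M$, and on these sets put
$$\gamma(y,x)=a\Big[\frac1w\Psi\Big(\frac{y-x_0}w\Big)-\Psi(y-x_0)\Big].$$
Define
$$F_\theta(y)=a\sum_{i=1}^j\Big[\Psi\Big(\frac{y-x_0+\delta\cos(\theta+2\pi i/j)}{w}\Big)-w\Psi\big(y-x_0+\delta\cos(\theta+2\pi i/j)\big)\Big].$$
This function has period $2\pi/j$ in $\theta$. The contribution of the chosen sets to $\int\gamma(y+b(x),x)\,dx$ is therefore exactly $F_0$ under the first prior and $F_{\pi/j}$ under the second.

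On $\{x:x_1>1/2\}$ we put $\gamma(y,x)=-2F_0(y)$ under both priors. This is allowed, since $\int F_0=\int yF_0=0$ and $\|F_0\|_\infty\le Ca$. The last term of (14) then contributes $0$ to $f$ under the first prior, and $F_{\pi/j}-F_0$ under the second.

The sum $\sum_i\cos^q(\theta+2\pi i/j)$ does not depend on $\theta$ for $q<j$. For $q=j$ it equals a constant plus $j2^{1-j}\cos(j\theta)$. Since $(\delta/w)^j=w^\beta$ and $\Psi^{(j)}(0)\ne0$, Taylor's formula gives
$$\|(F_{\pi/j}-F_0)^{(m)}\|_\infty\le Caw^{\beta-m}\quad(m\le\underline\beta+1),\qquad |(F_{\pi/j}-F_0)(x_0)|\ge cw^\beta.$$
By (2), all these laws belong to $\mathcal M$, and the values of $f(x_0)$ under the two priors are at least $cw^\beta$ apart.

The density $p_{g,\theta}^{\otimes q}$ is a trigonometric polynomial of degree at most $q$ in $\theta$, so condition (a) holds. We have $\nu_0(0)=1/j$, $\omega=jV$ and $\lambda=C\delta^2$. Also $n\delta^{2+u}=nw^{\Gamma'_j}\le1$. Lemma 6.1 and (3) yield
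$$H^2(\mathbb P_0,\mathbb P_1)\le C\max(1,w\delta^{-u})\,(n\delta^{2+u})^j=C(nw^{\Gamma_j})^j.$$
This is at most $1/16$ for small $c_1$. □

### 6.4. Proof of Part (2)

Let $\delta=c_1\delta_n$ with $c_1$ small. Put $w=\delta^{1/(\beta+1)}$ for the class $\mathcal M$, and $w=1$ for the class $\mathcal C$. Let $\Phi$ be a $C^\infty$ function supported in $[-1,1]$, with $\int\Phi=\int y\Phi=0$ and $\Phi(0)\Phi'(0)\neq0$.

Each group consists of three cubes $Q^+,Q^-,Q^0$, and $M$ is such that $3MV\ge1/2$. The parameter is $\theta=(\varrho,\zeta,\xi)$, where $\zeta$ and $\xi$ are signs. The design density equals $\varrho$ on $Q^\pm$ and $3-2\varrho$ on $Q^0$, so that $\omega=3V$. The cubes $Q^\pm$ have heights $\pm\zeta\delta$, and $Q^0$ has height zero. On the core of $Q^\pm$ we put
$$\gamma(y,x)=\pm\,\zeta\xi\,a\,\Phi((y-x_0)/w).$$
The contribution of $\gamma$ to $f$ is
$$a2^{-d}V\Big(\sum_{g=1}^M\varrho_g\xi_g\Big)\Big[\Phi\Big(\frac{y-x_0+\delta}w\Big)-\Phi\Big(\frac{y-x_0-\delta}w\Big)\Big].\tag{15}$$
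If $w=\delta^{1/(\beta+1)}$, the $m$th derivative of (15) is bounded by $Caw^{\beta-m}$, so $f\in\mathcal H(\beta,L)$. If $w=1$, all the conditional densities (14) belong to $\mathcal H(\beta,L)$.

Choose distinct numbers $\varrho^{(1)},\dots,\varrho^{(j-1)}$ so close to one that the design constraint is satisfied. By invertibility of the Vandermonde matrix, there are reals $t_i$ such that
$$\sum_i|t_i|=1,\qquad \bar t:=\sum_it_i\varrho^{(i)}>0,\qquad \sum_it_i(\varrho^{(i)})^q=0\quad(2\le q<j).$$
Under $\nu_0$, let $(\varrho,\xi)=(\varrho^{(i)},\operatorname{sign}t_i)$ with probability $|t_i|$, and let $\zeta$ be an independent uniform sign. The prior $\nu_1$ is obtained by changing $\xi$ into $-\xi$. By the law of large numbers, $M^{-1}\sum_g\varrho_g\xi_g$ tends in probability to $\bar t$ under the first prior and to $-\bar t$ under the second. By (15), the values of $f(x_0)$ are separated by $c\delta/w$ with prior probability tending to one.

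The density $p_{g,\theta}$ is affine in $(\varrho,\varrho\zeta,\varrho\zeta\xi)$. A monomial $\varrho^{q_1}(\varrho\zeta)^{q_2}(\varrho\zeta\xi)^{q_3}$ can have different means under the two priors only if $q_2$ and $q_3$ are both odd. Its degree $q$ is then at least two, and its means are $\pm\sum_it_i(\varrho^{(i)})^q$, which vanish for $q<j$. So condition (a) holds. The ratios $p_{g,\theta}/p_{g,\theta^*}$ are bounded, so condition (b) holds with $\lambda=C$. Since $nV\to0$,
$$H^2(\mathbb P_0,\mathbb P_1)\le CV^{-1}(nV)^j\le Cc_1^{(j-1)u},$$
which is at most $1/16$ for small $c_1$. The separation $\delta/w$ equals $\delta^{\beta/(\beta+1)}$ for $\mathcal M$ and $\delta$ for $\mathcal C$. □

### 6.5. Proof of Parts (3) and (4)

For part (3), let $j=\lceil\log n\rceil$, $\delta=r_n$ and $w=\delta/(\pi j)$. In this proof the constants do not depend on $j$. Each group is a single cube, with $MV\ge1/2$. Its height is $\pi w\theta_g$, where $\theta_g\in\{0,\dots,j\}$. Let $\vartheta$ be a $C^\infty$ function supported in $[x_0-2,x_0+2]$ and equal to one on $[x_0-1,x_0+1]$. On all cores put
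$$\gamma(y,x)=-aw^{\beta+2}\,\frac{d^2}{dy^2}\Big[\vartheta(y)\cos\frac{y-x_0}{w}\Big].$$
By (2) and (14), these laws belong to $\mathcal C$, and
$$f(x_0)=c_0+aw^\beta2^{-d}V\sum_g(-1)^{\theta_g}.$$

Let $\nu_0$ and $\nu_1$ be the binomial law with parameters $(j,1/2)$, conditioned to be even and odd respectively. The two values of $f(x_0)$ are at least $cw^\beta$ apart. Condition (a) holds because $p_{g,\theta}$ is affine in $\theta$ and $\sum_m(-1)^m\binom jm m^q=0$ for $q<j$. We have $M\le n$ and $n\omega\lambda\le Cnr_n^{2+u}=C$, and we can choose $\theta^*$ with $\nu_0(\theta^*)\ge1/(j+1)$. Hence
$$H^2(\mathbb P_0,\mathbb P_1)\le4n(j+1)e^CC^j/j!\longrightarrow0,$$
which proves part (3).

Part (4) is the classical two-point bound. Take $b=0$ and $w=n^{-1/(2\beta+1)}$, and compare $\gamma=0$ with $\gamma=aw^\beta\Phi((y-x_0)/w)$. Both laws belong to $\mathcal C$, and the values of $f(x_0)$ are $cw^\beta$ apart. The squared Hellinger distance between the two samples is at most $Ca^2nw^{2\beta+1}=Ca^2$. □

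## 7. PROOFS OF SECTION 4

### 7.1. Proof of Proposition 4.1

Use the construction of Section 6.3 with $j=1$ and the parameters $(\alpha,\beta)$, but let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $\pi/2$.

Under the first law, $b\in\mathcal H(\alpha,L)$ and $\gamma$ contributes nothing to $f$. So $f$ is an average of the brackets in (14), and the law belongs to $\mathcal M(\alpha,\beta')$.

Under the second law, $b=0$ and $f=p_0+F_{\pi/2}-F_0$. A first-order Taylor expansion gives the same bounds for $F_{\pi/2}-F_0$ as in Section 6.3. So the law belongs to $\mathcal M(\alpha',\beta)$, and the two values of $f(x_0)$ are at least $cw^\beta$ apart.

The Hellinger bound is unchanged, and $w^\beta\asymp n^{-\beta/\Gamma_1}=n^{-\rho(\alpha,\beta)}$. □

### 7.2. Proof of Theorem 4.1

Clearly (c) implies (a). Assume (a). If one of the pairs $(\alpha_i,\beta_i)$ and $(\alpha_{i'},\beta_{i'})$ is at most the other in both coordinates, the inequality in (b) follows from Theorem 3.1. Otherwise it follows from Proposition 4.1.

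Assume (b), and order the indices so that $e_1\le e_2\le\cdots$. Let $\alpha_i^*=\min_{i'\ge i}\alpha_{i'}$ and $\beta_i^*=\min_{i'\ge i}\beta_{i'}$. Applying (b) to two indices that attain these minima gives $e_i\le\rho(\alpha_i^*,\beta_i^*)<1/2$. All the classes of index $i'\ge i$ are contained in $\mathcal M(\alpha^*_i,\beta^*_i)$, with $L$ replaced by $CL$.

Compute the estimator of Proposition 3.1 for this larger class on each of $\lceil8\log n\rceil$ disjoint subsamples of equal size, and let $\widehat f_i$ be a median of the results. By the Chebyshev and Hoeffding inequalities, the interval
$$I_i=\big[\widehat f_i-C(n/\log n)^{-e_i},\ \widehat f_i+C(n/\log n)^{-e_i}\big]$$
contains $f(x_0)$ with probability at least $1-1/n$, under every class of index $i'\ge i$.

We conclude by Lepski's principle [9]. Let $\widehat\imath$ be the largest $i$ such that $I_1\cap\dots\cap I_i\ne\emptyset$. Our estimator is the midpoint of $I_1\cap\dots\cap I_{\widehat\imath}$, projected onto $[0,L]$. Under the $i$th class, with probability at least $1-i/n$, all of $I_1,\dots,I_i$ contain $f(x_0)$. In that case $\widehat\imath\ge i$, and the error is at most the length of $I_i$. The complementary event contributes $O(1/n)$ to the squared risk. This proves (c). □

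## 8. ADDITIONAL PROOFS

### 8.1. Proof of Proposition 2.1

For a cube $Q$ of level $l$, let $\phi_Q$ be the vector of monomials of degree at most $\underline\alpha$, in the coordinates that map $Q$ onto $[0,1]^d$. Put
$$B_Q=\frac{k_l}N\sum_{t:\,X_t\in Q}\phi_Q(X_t)\phi_Q(X_t)^\top.$$
Since $m_0\le f_X\le m_1$, the eigenvalues of $\mathbb EB_Q$ lie in a fixed compact subset of $(0,\infty)$. Each entry of $B_Q$ is an average of independent variables bounded by $k_l$, with variance at most $Ck_l$. By Bernstein's inequality, it deviates from its mean by more than a fixed small constant with probability at most $2e^{-c\log^2n}$. There are at most $2n$ cubes of level at most $l_n$. So, with probability at least $1-C/n$, all the matrices $B_Q$ have their eigenvalues in $[c,C]$. In particular, $Q$ then contains at most $Cn/k_l$ observations.

On this event, for $x\in Q$,
$$\widehat b_l(x)=\phi_Q(x)^\top B_Q^{-1}\,\frac{k_l}N\sum_{t:\,X_t\in Q}\phi_Q(X_t)Y_t.$$
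The weights of this linear estimator reproduce polynomials of degree at most $\underline\alpha$, and the sum of their absolute values is bounded. A Taylor expansion of $b$ gives the first bound. The second follows from
$$\mathbb E_X\Big\|\frac{k_l}N\sum_{t:\,X_t\in Q}\phi_Q(X_t)\epsilon_t\Big\|^2\le C\sigma^2\frac{k_l}{n}.\qquad\square$$

### 8.2. Verification of Comment 1

We have $\Gamma''_j=\psi(1/j)$, where $\psi(t)=2+(2\beta+1)t+u(1-t)(1+\beta t)$ is strictly concave.

(1) If $u\le1$, then $\psi'(1)=2\beta+1-u(1+\beta)>0$. So $\Gamma'_j$, $\Gamma''_j$ and $\Gamma_j$ all decrease strictly to $2+u$. Moreover $\Gamma_1\ge2\beta+2>(\beta+1)u$. Hence $\Gamma_{\mathcal M}=\Gamma_1$, and the last part of Theorem 3.1 applies.

(2) It suffices to show that $\Gamma_{\mathcal M}=\max\{\Gamma_1,(\beta+1)u\}$. For $u\le1$ this is part (1). For $u>1$ we have $\Gamma_1=2\beta+3$. Put $A=\max\{2\beta+3,(\beta+1)u\}$. For $0\le t\le1/2$ and $\beta\ge2$,
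$$\frac{\psi(t)}A\le1+(1-t)\Big(\frac{1+\beta t}{\beta+1}-\frac{2\beta+1}{2\beta+3}\Big)\le1+(1-t)\Big(\frac23-\frac57\Big)\le1.$$

(3) Let $u_j=(2\beta+1)/(1-\beta+2\beta/j)$. For $\beta\le1/2$ we have $1<u_j<4$. At $u=u_j$, (3) gives $\Gamma_q=\Gamma''_q$ for every $q$, and $\psi$ has its unique maximum at $1/j$. Furthermore $(\beta+1)u<2+u=\psi(0)<\psi(1/j)$. By continuity, $\Gamma_{\mathcal M}=\Gamma''_j>\max\{2+u,(\beta+1)u\}$ for all $u$ close to $u_j$. □
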